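# Best approximation of variation norms by polytopes with a fast projection method

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The method of d'Alessandro and Dalla Mora projects a point of $R^n$ exactly, in at most $n$ steps, onto the ball of any norm of their class $\mathcal P$. This paper determines how closely that class approximates the usual variation norms. For the $\ell_1$ norm of the output of a fixed finite filter, applied to signals extended by zero, the least distortion is bounded if all zeros of the filter on the unit circle are simple. Otherwise it has order exactly $\log n$. For the total variation of $n\times n$ images it also has order $\log n$. For filters with a multiple zero on the circle, a lower bound of order $(\log n/\log\log n)^{1/3}$ holds against all $\ell_1$ and group penalties that share the additivity property of the method.*

**Keywords:** Projection; polytopes; total variation; diagonal dominance.

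**Résumé.** — *On détermine la meilleure approximation de normes de variation par les normes de la classe $\mathcal P$. Pour un filtre fini fixé, la distorsion est bornée si ses zéros sur le cercle unité sont simples, et d'ordre $\log n$ sinon. Elle est aussi d'ordre $\log n$ pour la variation totale des images.*

## 1. INTRODUCTION

In [1] a signal is smoothed by projecting it onto a ball of a norm that measures its variation. The projection is fast for norms of a special class $\mathcal P$, and first order variation is slightly modified there so as to belong to it. The question studied here is which other variation norms can be treated in this way, and at what loss.

For a norm $V$ on a Euclidean space, define the *distortion*
$$\delta(V)=\inf\{D:\ V\le J\le DV\text{ for some }J\in\mathcal P\}.$$
If $V\le J\le DV$, projection onto $\{J\le c\}$ gives a signal of variation at most $c$, which fits the data at least as well as any signal of variation at most $c/D$.

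For a fixed real polynomial $p\ne0$ put $w_p(f)=\|p*f\|_1$, where $f\in R^n$ is extended by zero. The results are the following.

* If every zero of $p$ on the unit circle is simple, $\delta(w_p)$ is bounded. Otherwise it has order $\log n$ (Theorem 8). The first case contains seasonal sums. The second contains trend filtering [2] with differences of order at least two.
* The total variation of $n\times n$ images has distortion of order $\log n$ (Theorem 6).
* In the case of a multiple zero, the distortion remains unbounded when $\mathcal P$ is enlarged to all $\ell_1$ penalties, with any number of terms, to which the method applies (Theorems 5 and 8).

The order $\log n$ is attained by weighted $\ell_1$ norms in orthogonal wavelet bases. Thus, whenever a constant distortion is impossible for these norms, class $\mathcal P$ does no better than wavelet thresholding.

The condition defining $\mathcal P$ reappeared as the positive cone condition [3] and as diagonal dominance [4], [5]. It underlies the nonlinear spectral decompositions of [6], [7]. Its counterpart for general polytopes is studied in [8], [9]. These works concern whether a given norm has the property, whereas the lower bounds below concern all its approximations. The logarithmic upper bounds are classical wavelet estimates (*see* e.g. [10]), included for completeness.

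For images there is an earlier qualitative obstruction: the planar space $W^{1,1}$ is not isomorphic to an $L^1$ space [11]. Nothing of that kind applies to filters, whose spaces are uniformly isomorphic to $\ell_1^n$.

## 2. NORMS AND POLYTOPES

The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Constants in $\lesssim$ and $\asymp$ depend only on the filter, and $n$ is assumed large in terms of it.

An *M-norm* is a norm $J(f)=\|Af\|_1$ with $A$ invertible. Let $a_i$ be the rows of $A$ and $q_i$ the columns of $A^{-1}$. The unit ball has vertices $\pm q_i$, and
$$f=\sum_i(a_i,f)q_i=\sum_i(f,q_i)a_i .$$
The norm is of class $\mathcal P$ if each proper face has a nonzero outer normal in the cone generated by its vertices [1]. The next characterization is known (*see* [4]).

**THEOREM 1:** *An M-norm is of class $\mathcal P$ if and only if $Q=AA^T$ satisfies $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.*

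*Proof:* The facet with vertices $\sigma_iq_i$, $\sigma_i=\pm1$, has normal $A^T\sigma=\sum_i(Q\sigma)_iq_i$. The condition on facets is therefore $\sigma_i(Q\sigma)_i\ge0$ for all $\sigma$ and $i$, which is diagonal dominance.

Conversely, diagonal dominance gives
$$\|A^T\varphi\|^2=\sum_{i<j}|Q_{ij}|\,(\varphi_i+\operatorname{sgn}(Q_{ij})\varphi_j)^2+\sum_i r_i\varphi_i^2,\qquad r_i\ge0. \tag{1}$$
For the face with vertices $\sigma_iq_i$, $i\in S$, minimize (1) subject to $\varphi_i=\sigma_i$ on $S$. Truncation to $[-1,1]$ does not increase (1), so the unique minimizer has $|\varphi_i|\le1$. Hence $A^T\varphi$ is a normal to the face. Optimality gives $(Q\varphi)_i=0$ off $S$, and diagonal dominance gives $\sigma_i(Q\varphi)_i\ge0$ on $S$. ◁

In particular $\mathcal P$ contains the M-norms with orthogonal rows. It is closed under orthogonal maps and under $\ell_1$ sums on orthogonal subspaces.

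Allowing extra rows with $AA^T$ diagonally dominant, as in [5], [6], changes distortions by at most a factor 2. Indeed, by (1) the relations among the rows are spanned by $\pm1$ vectors with disjoint supports, and one row may be dropped from each support.

The sharp lower bounds rest on the next inequality. It uses the contraction property of Dirichlet forms [12].

**THEOREM 2:** *Let $J\in\mathcal P$, and let $G:R^d\to R$ be odd and $\Lambda$-Lipschitz. Suppose that $\Lambda^2\sum_{l=1}^d\|g_l\|^2\le\frac14\|g_0\|^2$, and put*
$$d_i=\big|(g_0,q_i)-G\big((g_1,q_i),\dots,(g_d,q_i)\big)\big| .$$
*Then $\frac12\|g_0\|^2\le\sum_i|(a_i,g_0)|\,d_i$.*

*Proof:* Define $g$ by $(g,q_i)=G((g_1,q_i),\dots,(g_d,q_i))$ for all $i$. Since $G$ is odd and Lipschitz, comparison of the terms of (1) gives $\|g\|^2\le\Lambda^2\sum_{l\ge1}\|g_l\|^2$. Therefore
$$\tfrac12\|g_0\|^2\le(g_0,g_0-g)=\sum_i(a_i,g_0)(g_0-g,q_i).\quad ◁$$

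A wider class will also be considered. Call a norm $J$ *fast* if, for every $x$ and every Euclidean projection $P$ onto a ball $\{J\le c\}$,
$$J(x)=J(Px)+J(x-Px). \tag{2}$$
Every polyhedral norm whose faces satisfy the condition of [1] is fast, whether or not it is an M-norm. The reason is that the method subtracts from $x$ normals lying in the cones of a decreasing chain of faces. Thus $Px$ and $x-Px$ lie in the cone of the first face, on which $J$ is linear. Sums of Euclidean norms of orthogonal blocks are fast as well.

A norm is of *integral type* if $J(f)=\int|(a(\omega),f)|\,d\omega$ for some measure space. This covers $\|Af\|_1$ with any number of rows, and all group penalties $\sum_i\|A_if\|$.

## 3. DISTORTIONS

Let $\Delta f(t)=f(t)-f(t-1)$. For $f\in R^n$, extended by zero to all integers, put
$$v_k(f)=\sum_t|\Delta^kf(t)|.$$
Dropping the term $|f(n)|$ from $v_1$ gives the norm of class $\mathcal P$ used in [1]. Hence $\delta(v_1)\le2$.

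**THEOREM 3:** *For each $k\ge1$, $\delta(v_k)\lesssim\log n$.*

*Proof:* Daubechies filters $(h_i,h_i')_{0\le i\le b}$ of sufficiently high order have the following properties ([13], Chapters 6 and 7, and [14]). Define sequences by $\phi_{0,l}=\delta_l$ and
$$\phi_{j+1,l}=\sum_i h_i\phi_{j,2l+i},\qquad \psi_{j+1,l}=\sum_i h_i'\phi_{j,2l+i}.$$
Each step is an orthogonal change of basis. The $\psi_{j,l}$ annihilate polynomials of degree less than $k$. Finally, $|\Delta^k\phi_{j,l}|\lesssim2^{-j(k+1/2)}$.

Let $I_0=[1,n]$ and $I_{j+1}=\{l:[2l,2l+b]\subset I_j\}$. The spaces $S_j=\operatorname{span}\{\phi_{j,l}:l\in I_j\}$ decrease from $R^n$ to $\{0\}$ in $O(\log n)$ steps. Complete the $\psi_{j+1,l}$, $l\in I_{j+1}$, to an orthonormal basis $B_j$ of $S_j\ominus S_{j+1}$. The $O(1)$ added vectors involve only the $\phi_{j,l}$ with $l$ within $b$ of an end of $I_j$. They are therefore supported within $O(2^j)$ of the ends of $[1,n]$.

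Each $\psi\in B_j$ has $v_k(\psi)\lesssim2^{-j(k-1/2)}$ and $\|\psi\|_1\lesssim2^{j/2}$. On an interval $I$ of length $O(2^j)$, a signal $f$ differs from a polynomial of degree less than $k$ by $O(2^{j(k-1)}\sum_I|\Delta^kf|)$. If $I$ extends $k$ points beyond an end of $[1,n]$, that polynomial may be taken to be zero. Hence
$$\sum_{\psi\in B_j}v_k(\psi)|(\psi,f)|\lesssim v_k(f).$$
The sum of these expressions over $j$ is an M-norm with orthogonal rows. It dominates $v_k$ by the triangle inequality. ◁

Some notation is needed for the lower bounds. Say that a norm $V$ on $R^n\oplus R^{n_1}$ *contains* $v_k$ if $V(f\oplus f')=v_k(f)+V'(f')$ for some norm $V'$. Differences of a vector of this space are always those of its first component.

Choose $k$ equally spaced integers $s_r$ in $(n/2,n]$, with spacing $\asymp n$, and let $\ell_r$ be their Lagrange polynomials. For $1\le t\le n$ the sequence $\delta_t-\sum_r\ell_r(t)\delta_{s_r}$ annihilates polynomials of degree less than $k$. It is therefore equal to $\Delta^ke_t$ for a signal $e_t\in R^n$, and
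$$v_k(e_t)\lesssim1,\qquad f=\sum_t\Delta^kf(t)\,e_t\quad\text{if }\operatorname{supp}\Delta^kf\subset[1,n]. \tag{3}$$

For a sequence $u$ supported in $[k+1,n]$ let $\hat u=(\Delta^k)^Tu$, so that $(\hat u,f)=\sum_su(s)\Delta^kf(s)$. Fix a smooth even function $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $(-2,2)$.

The idea of the next proof is that Lipschitz maps operate on Dirichlet spaces, but not on Sobolev spaces of order two or more (compare [15]). The vertices of the polytope must make up for this difference at every scale.

**THEOREM 4:** *Let $k\ge2$ and let $V$ contain $v_k$. If $J\in\mathcal P$ and $V\le J\le DV$, then $D\gtrsim\log n$.*

*Proof:* Put $\mu_i=\Delta^kq_i$ and $M_i(t)=(a_i,e_t)$. Since $J(q_i)=1$,
$$\sum_s|\mu_i(s)|\le1,\qquad\sum_i|M_i(t)|=J(e_t)\lesssim D. \tag{4}$$
Because $k\ge2$, there is a smooth $h$ supported in $[-1,1]$ with $|h'|\le1$ and
$$\int|h^{(k)}|^2>36\int\big(|\chi^{(k)}|^2+|(x\chi)^{(k)}|^2\big).$$
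Let $G(\alpha,\beta)=\alpha h(\beta/\alpha)$, with $G(0,\beta)=0$. This function is odd and 3-Lipschitz, and it is 1-Lipschitz in $\beta$.

Take integers $c,r$ with $[c-3r,c+3r]\subset[0,n]$. Write $x_s=(s-c)/r$ and $I=[c-2r,c+2r]$. Let $g_0,g_1,g_2$ be the vectors $\hat u$ for
$$u(s)=h(x_s),\qquad u(s)=\chi(x_s),\qquad u(s)=x_s\chi(x_s).$$
As $r\to\infty$, the numbers $r^{2k-1}\|g_l\|^2$ tend to the corresponding integrals above. So for $r\ge r_0$, a constant larger than $k$, Theorem 2 applies and $\|g_0\|^2\gtrsim r^{1-2k}$.

Fix $i$ and any $t\in I$, and put
$$\alpha=(g_1,q_i),\qquad \epsilon_i(t)=\sum_{s\in I}\frac{|s-t|}{r}\,|\mu_i(s)|.$$
Then $|(g_2,q_i)-x_t\alpha|\le\epsilon_i(t)$. Since $h=h\chi$, also $|(g_0,q_i)-h(x_t)\alpha|\le\epsilon_i(t)$. As $G(\alpha,x_t\alpha)=h(x_t)\alpha$, it follows that
$$d_i\le2\epsilon_i(t)\qquad\text{for every }t\in I.$$

The sequence $\Delta^kg_0$ is supported in $I$ and is $O(r^{-2k})$. By (3), $|(a_i,g_0)|\lesssim r^{-2k}\sum_{t\in I}|M_i(t)|$. Theorem 2 now gives
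$$r\lesssim\sum_i\sum_{t\in I}|M_i(t)|\,\epsilon_i(t).$$
For $r_0\le r\le n/6$ there are $\gtrsim n/r$ disjoint admissible intervals $I$. Adding their inequalities yields
$$n\lesssim\sum_{i,t,s}|M_i(t)|\,|\mu_i(s)|\,\frac{|s-t|}{r}\,\mathbf 1_{\{|s-t|\le4r\}} .$$
Now add over the powers of two $r$ in this range. For fixed $s,t$, the sum of $(|s-t|/r)\mathbf 1_{\{|s-t|\le4r\}}$ is at most 8. By (4), $n\log n\lesssim nD$. ◁

Formula (1) is not available outside $\mathcal P$, and a different argument is needed. Its last step is a standard square function estimate (compare [16]).

**THEOREM 5:** *Let $k\ge2$ and let $V$ contain $v_k$. If $J$ is a fast norm of integral type and $V\le J\le DV$, then $D\gtrsim(\log n/\log\log n)^{1/3}$.*

*Proof:* Let $L\ge k$ be a large constant integer, and $M\asymp D$ an integer with $M/D$ large. Put $K=8LM$, let $m$ be the largest integer with $K^m\le n/8$, and put $\rho_j=K^{m-j}$. It suffices to prove $m\lesssim D^3$, since this gives $D^3\log(2D)\gtrsim\log n$.

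With independent random signs $\varepsilon_j$, set
$$t=\lfloor n/4\rfloor+\sum_{j=1}^m\varepsilon_j\rho_j,\qquad x_j=\mathbb E[\varepsilon_je_t].$$
Fix $j$, and write $\rho=\rho_j$ and $R=M\rho$. The point $c=\lfloor n/4\rfloor+\sum_{i<j}\varepsilon_i\rho_i$ is uniform on a set $C_j$ of $N=2^{j-1}$ points, which are at least $K\rho$ apart. Moreover $|t-c|\le2\rho$.

First, $x_j$ is close to a signal of small variation. Let $\lambda_r$ be the Lagrange polynomials for the nodes $0,\dots,k-1$, and put
$$y_j=\mathbb E\Big[\varepsilon_j\sum_r\lambda_r\Big(\frac{t-c}{R}\Big)e_{c+rR}\Big].$$
Since $\mathbb E[\varepsilon_j\mid c]=0$ and $|t-c|/R\le2/M$, one has $V(y_j)\lesssim1/M$.

The signal $x_j-y_j$ is a sum of $N$ pieces, one in each interval $[c-kR,c+kR]$. The $k$-th difference of a piece has two parts, each of sum zero. One has $\ell_1$ norm at most $1/N$ and width $4\rho$. The other has $\ell_1$ norm $O(1/(MN))$ and width at most $kR$. Hence the $(k-1)$-th difference of the piece has $\ell_1$ norm $O(\rho/N)$, and the piece is bounded by $O(\rho R^{k-2}/N)$. Consequently
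$$\|x_j-y_j\|\lesssim\rho R^{k-3/2}N^{-1/2}.$$

Let $z_j$ be the projection of $x_j$ onto $\{J\le J(y_j)\}$. Then $\|z_j-x_j\|\le\|y_j-x_j\|$, and by the choice of $M$,
$$V(z_j)\le J(z_j)\le DV(y_j)\le1/12 .$$

Next, $\Delta^kz_j$ has mass away from $C_j$. Consider
$$u(s)=\sum_{c\in C_j}(s-c)\,\chi\Big(\frac{s-c}{LR}\Big).$$
It vanishes at the nodes $s_r$, so $(\hat u,x_j)=\mathbb E[\varepsilon_j(t-c)]=\rho$. Also $\|\hat u\|\lesssim N^{1/2}(LR)^{3/2-k}$. Thus $|(\hat u,z_j-x_j)|\lesssim\rho L^{3/2-k}$, and $(\hat u,z_j)\ge\rho/2$ for large $L$.

The points within $3\rho$ of $C_j$ contribute at most $\rho/4$ to $(\hat u,z_j)=\sum_su(s)\Delta^kz_j(s)$. Since $|u|\le2LR$,
$$\sum_{s\in\Gamma_j}|\Delta^kz_j(s)|\ge\frac1K,\qquad\Gamma_j=\{s:3\rho<\operatorname{dist}(s,C_j)\le2LR\}. \tag{5}$$
The sets $\Gamma_j$ are disjoint, because $\Gamma_i$ lies within $3\rho_j$ of $C_j$ when $i>j$.

Finally, (2) is a case of equality in the triangle inequality of $L^1$. Hence, almost everywhere,
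$$|(a(\omega),z_j)|\le|(a(\omega),x_j)|\le F(\omega):=\mathbb E|(a(\omega),e_t)|,$$
and $\int F\lesssim D$. For new independent signs $\eta_j$, (5) and the Cauchy–Schwarz inequality give
$$\frac mK\le\mathbb E\,V\Big(\sum_j\eta_jz_j\Big)\le\int\Big(\sum_j(a(\omega),z_j)^2\Big)^{1/2}d\omega\le\Big(\int F\Big)^{1/2}\Big(\sum_jJ(z_j)\Big)^{1/2}\lesssim\sqrt{Dm}.$$
Therefore $m\lesssim DK^2\lesssim D^3$. ◁

Now identify an $n\times n$ image with a function on $R^2$ that is constant on the unit pixels of $\Omega=[0,n]^2$ and zero outside. The Euclidean norm is then the $L^2$ norm. The total variation $TV(f)=|\nabla f|(R^2)$ is the sum of the absolute differences between adjacent pixels.

Only first differences occur here. Nevertheless the argument of Theorem 4 can be used, with half-planes in place of the $e_t$, because integration over lines gains half a derivative.

**THEOREM 6:** *For $n\times n$ images, $\delta(TV)\asymp\log n$.*

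*Proof:* For the upper bound, halve both sides of $\Omega$ repeatedly, as evenly as possible, and take an associated orthonormal Haar basis. The rectangles have bounded aspect ratio, and each basis vector has $TV(\psi)\lesssim1$. By the Poincaré inequality, $\sum|(\psi,f)|\lesssim TV(f)$ over each of the $O(\log n)$ levels. The constant vector obeys the same bound, since $\|f\|_1\le n\,TV(f)$. So $J(f)=\sum_\psi TV(\psi)|(\psi,f)|$ has the required distortion.

For the lower bound let $J\in\mathcal P$ and $TV\le J\le D\cdot TV$. A bar will denote the image formed by the pixel averages of a function on $\Omega$. For a half-plane $H=H_{\theta,s}=\{y:(y,\theta)>s\}$, with $\|\theta\|=1$, put $M_i(H)=(a_i,\overline{\mathbf 1_H})$. The rows and columns of $\overline{\mathbf 1_H}$ are monotone, so
$$TV(q_i)\le1,\qquad\sum_i|M_i(H)|\le4nD. \tag{6}$$

*Choice of $G$.* Regard $\chi$ as a radial function on $R^2$. Let $\psi$ be the radial function with profile $\omega^{-1}b(\rho)\cos\omega\rho$, where $b\neq0$ is smooth and supported in $(1/2,1)$. Put
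$$\varphi_0=-\operatorname{div}(\psi y),\qquad(\varphi_1,\varphi_2)=-\nabla\chi,\qquad\varphi_3=-\operatorname{div}(\chi y).$$
Let $R_\chi(s)$ and $R_\psi(s)$ be the integrals of $\chi$ and $\psi$ over a line at distance $|s|$ from the origin. For $q=c_0+c_1\mathbf 1_{H_{\theta,s}}$,
$$\int\varphi_0q=c_1sR_\psi(s),\qquad\alpha:=\int(\varphi_1,\varphi_2)q=c_1\theta R_\chi(s),\qquad\beta:=\int\varphi_3q=c_1sR_\chi(s).$$
Let $h=R_\psi/R_\chi$ on $[-1,1]$ and $h=0$ elsewhere. Put $G(\alpha,\beta)=\beta h(\beta/\|\alpha\|)$, with $G(0,\beta)=0$. This function is odd and homogeneous, and $\int\varphi_0q=G(\alpha,\beta)$ for all such $q$.

For $0<|s|\le1$,
$$R_\psi'(s)=2\int_{|s|}^\infty\psi'(\rho)\,\frac{s\,d\rho}{\sqrt{\rho^2-s^2}} .$$
The kernel is monotone in $\rho$, and its absolute value is at most $(\rho-|s|)^{-1/2}$. Use $|\psi'|\lesssim1$ where $\rho\le|s|+1/\omega$. On the rest integrate by parts and use $|\psi|\lesssim1/\omega$. This gives $|R_\psi'|\lesssim\omega^{-1/2}$.

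Hence $G$ has Lipschitz constant $\Lambda\lesssim\omega^{-1/2}$, while $\|\varphi_0\|$ stays bounded below as $\omega\to\infty$. Fix $\omega$ so that
$$\Lambda^2\sum_{l=1}^3\|\varphi_l\|^2\le\tfrac18\|\varphi_0\|^2 .$$
For a disc $B(c,2r)\subset\Omega$, let $g_l=\overline{\varphi_l((\cdot-c)/r)}$. Then $\|g_l\|\le r\|\varphi_l\|$, and $\|g_0\|^2\ge\frac12r^2\|\varphi_0\|^2$ when $r$ exceeds a constant $r_0$. So Theorem 2 applies.

*Bound for $d_i$.* Let $d_H(y)$ be the distance from $y$ to $\partial H$. For every half-plane $H$ and every $q$ of bounded variation,
$$\inf_{c_0,c_1}\int_{B(0,2)}|q-c_0-c_1\mathbf 1_H|\lesssim\int_{B(0,9)}\min(d_H,1)\,d|\nabla q|. \tag{7}$$
If $|s|>3$, this is the Poincaré inequality. Otherwise cover $B(0,2)$ by two rectangles of base 4 and height 5, standing on the two sides of $\partial H$. In each rectangle apply the Poincaré inequality on the half farther from $\partial H$. Compare the nearer half with it by integrating along perpendiculars to $\partial H$. By Fubini's theorem the gradient then appears with weight at most $d_H$. This proves (7).

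The $\varphi_l$ are bounded and $G$ is Lipschitz, so after scaling (7) gives, for every $H$,
$$d_i\lesssim r\int_{B(c,9r)}\min(d_H/r,1)\,d|\nabla q_i|. \tag{8}$$

*Bound for $(a_i,g_0)$.* Fourier inversion in polar coordinates gives $\varphi_0(y)=\int\kappa((y,\theta))\,d\theta$. Here the Fourier transform of $\kappa$ is $|\tau|$ times an even Schwartz function. Thus $\kappa$ vanishes at infinity and $|\kappa'(s)|\lesssim(1+s^2)^{-1}$. It follows that
$$(a_i,g_0)=\frac1r\iint\kappa'\Big(\frac{s-(c,\theta)}r\Big)M_i(H_{\theta,s})\,ds\,d\theta. \tag{9}$$
For $y\in B(c,9r)$, the factor $\kappa'$ in (9) is $O\big((1+d_H(y)^2/r^2)^{-1}\big)$.

*Summation.* Put $W(x)=\min(x,x^{-2})$. Theorem 2, (8) and (9) give
$$r^2\lesssim\sum_i\iint|M_i(H)|\int_{B(c,9r)}W(d_H/r)\,d|\nabla q_i|\,ds\,d\theta .$$
Add over the $\gtrsim(n/r)^2$ admissible centers of a grid of step $r$, whose discs $B(c,9r)$ have bounded overlap. Then add over the powers of two $r\in[r_0,n/8]$. For $y\in\Omega$,
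$$\sum_rW(d_H(y)/r)\lesssim\min(1,n^2/s^2),$$
and the right side has integral $O(n)$ in $s$. By (6), $n^2\log n\lesssim n^2D$. ◁

## 4. SMOOTHING FILTERS

It remains to pass from $\Delta^k$ to an arbitrary filter. The Euclidean norm must be preserved exactly, so the frequencies have to be separated by an orthogonal map. The construction is in the spirit of lapped orthogonal transforms [17].

**THEOREM 7:** *Suppose that the real polynomial $p$ has $L\ge1$ distinct zeros on the unit circle, with multiplicities $k_1,\dots,k_L$. There is an orthogonal map $f\mapsto(f_1,\dots,f_L,f'')$ from $R^n$ onto $(R^{n'})^L\oplus R^{n''}$, with $n''\lesssim1$, such that*
$$w_p(f)\asymp\sum_{i=1}^Lv_{k_i}(f_i)+\|f''\|_1 .$$
*If $p$ has no zero on the circle, then $w_p(f)\asymp\|f\|_1$.*

*Proof:* A factor of $p$ without zeros on the circle has a reciprocal with summable Laurent coefficients. It can be removed at the cost of a constant. This proves the last assertion, and all zeros may now be assumed to lie on the circle.

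Work first with sequences on all the integers. The solutions of $p*f=0$ form a finite dimensional space $E$ of real sequences
$$f(t)=\sum_\zeta P_\zeta(t)\zeta^t,\qquad\deg P_\zeta<k_\zeta .$$
Divide the integers into blocks $[Lb,Lb+L)$, and regard the $L$ positions in a block as channels. Define $\Phi f$ on block $b$ as follows. A real zero supplies the entry $\sqrt L\,P_\zeta(Lb)$. A conjugate pair supplies the real and imaginary parts of $\sqrt{2L}\,P_\zeta(Lb)$. Then $\Phi$ maps $E$ bijectively onto the space $E'$ of sequences whose $i$-th channel is a polynomial of degree less than $k_i$. The aim is a banded orthogonal operator $U$ that agrees with $\Phi$ on $E$.

Let $G_b(f)$ and $G_b'(f)$ be the sums of squares of $f$ and $\Phi f$ on block $b$, and let $S$ be the shift by $L$. There is a quadratic form $R$ on $E$ such that $R_b=R\circ S^b$ satisfies
$$G_b-G_b'=R_{b+1}-R_b. \tag{10}$$
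To see this, write $f(t)^2=\sum_\lambda Q_\lambda(t)\lambda^t$. Here $Q_1=\sum_\zeta|P_\zeta|^2$, so $G_b'(f)=LQ_1(Lb)$. For $\lambda\ne1$, let $B_\lambda$ be the unique polynomial multiple of $\lambda^t$ with $B_\lambda(t+1)-B_\lambda(t)=Q_\lambda(t)\lambda^t$. For $\lambda=1$ put
$$B_1=\gamma(d/dt)\,Q_1,\qquad\gamma(x)=\frac{1+e^x+\dots+e^{(L-1)x}-L}{e^{Lx}-1},$$
noting that $\gamma$ is analytic at 0. These constructions commute with shifts, and $R_b(f)=\sum_\lambda B_\lambda(Lb)$ satisfies (10).

Group the blocks into windows of $W$ blocks, with $W$ even and $LW\ge2\dim E$. Let $T_j$ be the sum of the $G_b$ over window $j$, and put $R^j=R_{Wj}$. No nonzero element of $E$ is square summable on a half-line. By compactness and shift invariance, $W$ can therefore be fixed so large that
$$|R^j|\le T_j/2,\qquad|R^{j+1}|\le T_j/2\qquad\text{for all }j.$$
On window $j$, the sums of squares of $f$ and of $\Phi f$ then split into nonnegative forms as
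$$\tfrac12T_j+\tfrac12T_j\qquad\text{and}\qquad\big(\tfrac12T_j+R^j\big)+\big(\tfrac12T_j-R^{j+1}\big).$$

Two linear maps from $E$ into Euclidean spaces of equal dimension differ by an isometry if they induce the same quadratic form. Hence the space $R^{LW}$ of window $j$ splits into orthogonal halves $Y_j^-\oplus Y_j^+$, in which the components of $f\in E$ realize the first decomposition. Likewise it splits into halves $Z_j^-\oplus Z_j^+$, in which the components of $\Phi f$ realize the second.

The component of $f$ in $Y_j^+\oplus Y_{j+1}^-$ and the component of $\Phi f$ in $Z_j^+\oplus Z_{j+1}^-$ both have squared length $(T_j+T_{j+1})/2$. So an isometry between these two spaces carries the one to the other for all $f\in E$. The direct sum of these isometries is the required $U$. Its bandwidth is at most $b_0=2LW$.

Let $w'$ be the sum over the channels of the $\ell_1$ norms of their $k_i$-th differences. For each fixed large $\ell$ and all finitely supported $f$,
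$$w_p(f)\asymp\sum_t\operatorname{dist}_{\ell_2[t-\ell,\,t+\ell]}(f,E).$$
Indeed, on a finite interval the distance to $E$ and the local sum of $|p*f|$ are seminorms with the same kernel. The same relation holds for $w'$ and $E'$. Since $U$ is orthogonal, banded and maps $E$ onto $E'$,
$$\operatorname{dist}_{\ell_2[t-\ell,\,t+\ell]}(Uf,E')\le\operatorname{dist}_{\ell_2[t-\ell-b_0,\,t+\ell+b_0]}(f,E),$$
and similarly for $U^{-1}$. Therefore $w'(Uf)\asymp w_p(f)$.

Finally, let $Y$ be the space of sequences supported on the blocks contained in $[1+b_0,n-b_0]$. Then $UR^n=Y\oplus Z$ orthogonally, where $Z$ is supported within bounded distance of the ends of $[1-b_0,n+b_0]$. For a sequence supported in this interval, the entries near the ends are bounded by a constant times its norm $w'$. Hence $w'(y+z)\asymp w'(y)+\|z\|$ for $y\in Y$ and $z\in Z$. Take the channels of $y$ as $f_1,\dots,f_L$, and orthonormal coordinates of $z$ as $f''$. ◁

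**THEOREM 8:** *Let $p\ne0$ be a fixed real polynomial.*

(i) *If every zero of $p$ on the unit circle is simple, then $\delta(w_p)\lesssim1$.*

(ii) *Otherwise $\delta(w_p)\asymp\log n$. Moreover, if $J$ is any fast norm of integral type with $w_p\le J\le Dw_p$, then $D\gtrsim(\log n/\log\log n)^{1/3}$.*

*Proof:* Both classes are invariant under orthogonal maps, so $w_p$ may be replaced by the norm given in Theorem 7. The upper bounds follow channel by channel from $\delta(v_1)\le2$ and Theorem 3. If some $k_i\ge2$, this norm contains $v_{k_i}$ on $R^{n'}$ with $n'\asymp n$. Theorems 4 and 5 then give the lower bounds. ◁

For example, the seasonal sum $1+z+\dots+z^{s-1}$ falls under (i), although for $s\ge3$ its own matrix $AA^T$ is not diagonally dominant. So does $(1-z)(1-2z\cos\theta+z^2)$, $0<\theta<\pi$, which annihilates a level and a cycle of arbitrary period. For such filters a banded orthogonal map, which costs $O(n)$ operations to apply, reduces the penalty up to a constant factor to copies of the norm of [1] and finitely many boundary terms. The filters $(1-z)^k$, $k\ge2$, and $(1-z)(1-z^s)$ fall under (ii).

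Two questions are left open. For fast norms of integral type, there is a gap between Theorem 5 and the upper bound $\log n$, and no lower bound has been proved for images. For fast norms not of integral type, no lower bound has been proved at all.
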